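\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\KO}{\textsc{Knockout}}

\begin{document}
\title{How Much Memory Does a Group Have?\\
The Limits of Collaborative Learning with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $N$ individuals, each with $m$ memory states, tries to settle on the best of $K$ bandit arms by pulling arms and observing random neighbors. Su, Zubeldia and Lynch showed that one imitation rule fails with probability $e^{-\Omega(N)}$, and suggested that interaction amplifies memory. We determine how large this amplification can be, over all rules. Call $\log(1/\text{error})$ the \emph{accuracy}. The best accuracy of an isolated individual is of order $m$, so accuracy measures the effective memory of a group. We show:
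\begin{itemize}
\item In a well-mixed group, memories add. For large $N$ and coins of bounded precision, the best accuracy is $mN$ up to a factor $O(\log m)$. Accuracy superpolynomial in $N$ becomes possible at $(1+o(1))\log_2\log N$ bits per individual. No fixed finite-state rule has error below $e^{-O(N)}$, even with two-way communication and unlimited time.
\item In a sparse network, memories multiply. For every $B\ge2$, one rule with $O(K^2d^{14}B)$ states has accuracy $\Omega(B^{N-1})$ on every connected graph of maximum degree at most $d$. Its error is doubly exponentially small in $N$.
\item For fixed $K$, doubly exponential error on all such graphs is possible with $\Theta(\log d)$ bits per individual, and this order is necessary.
\end{itemize}
The impossibility results rest on one principle. If individuals have too little memory to tell their neighbors apart, then the group can become committed to its outcome after only $O(N)$ pulls.
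\end{abstract}

\section{Introduction}
\label{sec:intro}
A group of simple individuals can choose more reliably than any of its members. Such groups differ in who can watch whom:
\begin{itemize}
\item Well-mixed groups: Scouts in an insect colony and molecules in a solution meet at random. Each can run into every other, and none can recognize its partners.
\item Sparse networks: Sensors in a field and cells in a tissue have a few fixed neighbors. Each sees very little of the group, but sees the same part of it again and again.
\end{itemize}
A standard model for the choice they face is the stochastic $K$-armed bandit. Robbins \cite{Robbins} asked how well a single player can do with finite memory. Cover and Hellman \cite{CH,HC} showed that with $m$ states the error cannot be smaller than exponential in $m$, however long the player keeps trying; see \cite{BOS} for a survey.

Su, Zubeldia and Lynch \cite{SZL} placed $N$ such players in a group. Under their rule, an individual tries the arm preferred by a random peer and adopts it if it pays. This takes $K+1$ states, and the whole group settles on the best arm with probability $1-e^{-\Omega(N)}$. They later extended the result from complete graphs to connected regular graphs \cite{SZLg}. They attribute this success to an ``amplified shared memory''.

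These theorems concern one rule, and they leave open how large the amplification can be. We measure it by the \emph{accuracy} $A=\log(1/\text{error})$. An isolated individual with $m$ states attains $A=\Theta(m)$. Up to a constant, $A$ is therefore the number of states that one individual would need in order to replace the group. For fixed $m$, imitation gives $A=\Omega(N)$. The only general limit that we know of treats the whole group as one automaton. It gives $A=O(m^N)$, or $A=O(N^{m-1})$ on the complete graph.

\paragraph{Contributions}
We find the order of the best accuracy in well-mixed groups, and the order of its logarithm in sparse networks. The two answers lie at opposite ends of the range above. In this summary the bandit is fixed.
\begin{itemize}
\item \emph{In a well-mixed group, memories add.} For rules that toss a few fair coins per step, the best accuracy on the complete graph satisfies
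\[
c\left(mN+2^{\,c\min\{m,N\}}\right)\le A\le C\left(mN\log m+m^{4\min\{m,N\}}\log N\right)
\]
for all $m$ and $N$ above a constant (Corollary \ref{cor:complete}). The rule may depend on $N$. The first terms dominate until each individual has about $\log_2\log N$ bits.
\item \emph{Richer communication does not help a well-mixed group.} Let any fixed number of individuals meet and rewrite their states jointly. Every finite-state rule of this kind, including every population protocol, has error at least $e^{-CN}$ (Theorem \ref{thm:meet}). So the rule of \cite{SZL} is optimal up to the constant in the exponent.
\item \emph{In a sparse network, memories multiply.} On every connected graph of maximum degree $d$, a single rule attains accuracy of order $(m/\mathrm{poly}(K,d))^{N-1}$ (Theorem \ref{thm:tree}). It uses only the one-way observations of \cite{SZL,SZLg}. Individuals have no identifiers and know neither $N$ nor their own degrees.
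\item \emph{Multiplication begins at $\Theta(\log d)$ bits.} If $8m^3\le d$, then every rule has accuracy $O(mN\log N)$ on some connected graphs of maximum degree at most $d$ (Theorem \ref{thm:chain}).
\end{itemize}
Section \ref{sec:conclusion} compares these results with earlier work and says which techniques come from the theory of population protocols.

\section{Model and Algorithms}
\label{sec:model}
\paragraph{Model}
There are $K\ge2$ arms with independent Bernoulli rewards. An \emph{instance} is a vector $p\in(0,1)^K$ of mean rewards with a unique largest entry. We write $\rho>1$ for the ratio of the largest entry to the second largest.

The $N\ge2$ individuals are the vertices of a connected undirected graph. Each has an independent Poisson clock, and all clocks have the same rate. Graphs are simple, except that on the complete graph an individual may count as its own neighbor, as in \cite{SZL}. Our results on that graph hold under either convention.

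A \emph{rule} consists of a set $Q$ of $m$ states, a common initial state $q_0$, and, for each pair $(q,s)\in Q^2$, a distribution on \emph{plans} $(k,q^0,q^1)\in\{0,\dots,K\}\times Q^2$. When its clock ticks, an individual in state $q$ reads the state $s$ of a uniformly random neighbor and draws a plan. It pulls arm $k$, receives a reward $b\in\{0,1\}$, and moves to $q^b$. If $k=0$, it pulls nothing and $b=0$. The neighbor is unaffected. The \emph{granularity} $\alpha$ of the rule is the smallest positive probability of a plan. The dynamics of \cite{SZL} is a rule with $m=K+1$.

Let $E_k$ be the event that every individual pulls arm $k$ infinitely often and the other arms finitely often. If $k$ is the best arm of $p$, the \emph{error} is $\varepsilon(p)=1-\PP_p(E_k)$. A rule can be perfect on one instance by ignoring its rewards, so limits must involve two instances. Throughout, we fix $p,p'\in[\eta,1-\eta]^K$ with best arms $1$ and $2$ respectively, and define the \emph{accuracy}
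\[
A\triangleq-\log\max\{\varepsilon(p),\varepsilon(p')\}.
\]
Our upper bounds on $A$ allow the rule to depend on $p$ and $p'$. The rules that we construct do not depend on the instance.

\paragraph{Learning dynamics: Algorithms}
All our rules are built from the following sequential test.
\begin{quote}
\KO$(L)$. Start with champion $i=1$. For each challenger $j=2,\dots,K$, set $X=0$ and hold a duel. In one \emph{duel step}, toss a fair coin. On heads, pull arm $i$ and add the reward to $X$. On tails, pull arm $j$ and subtract the reward from $X$. If $X$ reaches $L$, then $i$ stays champion. If $X$ reaches $-L-1$, then $j$ becomes champion. The last champion is the \emph{winner}.
\end{quote}
The best arm takes part in at most $K-1$ duels. In each of them, the nonzero steps of $X$ favor it with odds at least $\rho$. The gambler's ruin formula gives
\begin{equation}
\label{eq:ko}
\PP(\text{the winner is not the best arm})\le(K-1)\rho^{-L}.
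\end{equation}
One individual can run the test with $O(K^2L)$ states. When $L=B^n$, the counter can instead be spread over $n$ individuals as
\begin{equation}
\label{eq:digits}
X=\sigma B^n+\sum_{j=1}^n x_jB^{j-1},\qquad \sigma\in\{-1,0\},\quad x_j\in\{0,\dots,B-1\}.
\end{equation}
An increment is passed through the digits as a carry in $\{-1,0,1\}$, and the last carry is added to $\sigma$. The duel ends when $\sigma$ becomes $1$ or $-2$.

We use three rules.
\begin{itemize}
\item \textbf{Slot rule}, with parameter $r$. Each individual first runs \KO$(r)$ alone, one duel step per tick, and fills $r$ slots with the winner. Afterwards its state is a multiset of $r$ arms, at most two of them distinct. At each tick it chooses as its \emph{source} either itself or the neighbor it reads, with equal probability. It does nothing if the source is still running \KO, or if the two together hold more than two distinct arms. Otherwise it picks $i$ uniformly from its own distinct arms and $k$ uniformly from those of the source. It pulls $k$, and on reward $1$ it replaces one copy of $i$ by $k$.
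\item \textbf{Committee rule}, with parameter $M$. The group elects a chair and $M$ clerks. The chair runs \KO$(2^M)$, and each clerk stores one binary digit. The full rule is in Appendix \ref{app:committee}.
\item \textbf{Tree rule}, with parameters $d$ and $B$. The group grows a spanning tree. The root runs \KO$(B^{N-1})$, and every other individual stores one digit. The full rule is in Appendix \ref{app:tree}.
\end{itemize}

\paragraph{System state}
A \emph{configuration} assigns a state to each individual. On the complete graph we identify it with the multiset of states. Only the order of the ticks matters, so we use the discrete-time chain in which a uniformly random individual ticks at each step. This chain is finite. Almost surely it enters a closed communicating class and then takes every step possible there infinitely often.

A \emph{move} is a change of state that has positive probability, given the state being read. A \emph{run} is a sequence of steps of positive probability. Neither notion depends on the instance. Given the state being read, each move has probability at least
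\[
\beta\triangleq\alpha\eta
\]
under both $p$ and $p'$.

A configuration is \emph{safe} if, for some $k\in\{1,2\}$, no run from it pulls an arm other than $k$. It is \emph{decided} if it is safe, or if no safe configuration can be reached from it.

\begin{lemma}
\label{lem:decided}
If some decided configuration is reached with probability at least $\delta$ under each of $p$ and $p'$, then $A\le\log(1/\delta)$.
\end{lemma}
\begin{proof}
From a safe configuration, one of $E_1$ and $E_2$ is impossible. If no safe configuration is reachable, then for each $k\in\{1,2\}$ every reachable closed class contains a pull of an arm other than $k$. In that case both events have probability zero.
\end{proof}

\section{Main Results}
\label{sec:main}
We begin with the bound obtained by treating the group as one automaton. It is a variant of the Hellman--Cover bound \cite{HC}, and is proved in Appendix \ref{app:count}.

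\begin{proposition}
\label{prop:count}
If there are $n$ configurations, then $A\le2n\log(1/\eta)+\log2$. Here $n\le m^N$ on any graph, and $n\le(N+1)^{m-1}$ on the complete graph.
\end{proposition}
For an isolated individual, $n=m$. Together with \eqref{eq:ko}, this shows that its best accuracy is $\Theta(m)$.

\subsection{Well-Mixed Groups}
Our first theorem says that a large well-mixed group stays far below the counting bound.

\begin{theorem}
\label{thm:complete}
On the complete graph with $N\ge2m^3$, every rule with $m$ states satisfies
\[
A\le 2mN\log\frac{30m^2}{\beta}+2(m+1)^{2m}\log\frac{N^2}{\beta}.
\]
\end{theorem}

\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:complete}}]
We construct one unlucky history. It first spreads the group evenly over all states. If this configuration is not decided, some run leads from it to a safe configuration $y$, although that run may be very long. Let $R$ be the set of states that are frequent in $y$. Adding individuals with states in $R$ keeps $y$ safe. Moreover, the part of $y$ outside $R$ can be produced by only $m^2+m$ individuals. So we send everyone else directly to $R$, in fewer than $m$ moves each, and let those few finish.

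Prescribing these steps individually would cost a factor of about $N^{-2}$ each. We avoid that cost by emptying all states at the same pace, so that most steps can be taken by a constant fraction of all pairs. Appendix \ref{app:limits} has the details.
\end{proof}

Each of the two terms corresponds to a rule.

\begin{theorem}
\label{thm:rules}
The following rules have granularity at least $1/8$, and the bounds hold for every instance.
\begin{enumerate}
\item[(a)] The slot rule has at most $2K^2r$ states. On every connected regular graph, $\varepsilon(p)\le(K\rho^{-r})^N$.
\item[(b)] The committee rule has $O(K^2M)$ states. On the complete graph with $N>M$, $\varepsilon(p)\le K\rho^{-2^M}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:rules}. Let $A^*(N,m)$ be the supremum of $A$ on the complete graph, over rules with at most $m$ states and granularity at least $1/8$.

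\begin{corollary}
\label{cor:complete}
There are $c,C>0$, depending only on $K$, $p$ and $p'$, such that for all $m,N\ge C$,
\[
c\left(mN+2^{\,c\min\{m,N\}}\right)\le A^*(N,m)\le C\left(mN\log m+m^{4\min\{m,N\}}\log N\right).
\]
In particular, for fixed $\delta>0$, we have $A^*\le N^{1+o(1)}$ if $\log_2m\le(1-\delta)\log_2\log N$, and $A^*=N^{\omega(1)}$ if $\log_2m\ge(1+\delta)\log_2\log N$.
\end{corollary}
\begin{proof}
For the lower bound, take the better of the two rules in Theorem \ref{thm:rules}, with $r$ and $M<N$ as large as $m$ allows. For the upper bound, use Theorem \ref{thm:complete} when $N\ge2m^3$. Otherwise $n\le\min\{m^N,(2m^3)^m\}$, and Proposition \ref{prop:count} applies.
\end{proof}

One might suspect that one-way observation is the obstacle. To test this, define a \emph{meeting rule} of size $h\ge2$ on the complete graph. At each step, a uniformly random ordered tuple of $h$ distinct individuals meets. A plan is drawn from a distribution that depends on all their states. It names an arm, or no arm, for the first individual to pull. For each reward, it gives new states to all $h$ participants. The case $h=2$ is the population protocol model with access to the bandit.

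\begin{theorem}
\label{thm:meet}
For every meeting rule with finitely many states, there is a constant $C$ such that $\max\{\varepsilon(p),\varepsilon(p')\}\ge e^{-CN}$ for all $N\ge h$.
\end{theorem}

The authors of \cite{SZL} asked whether success probability must be traded against speed. Theorems \ref{thm:complete} and \ref{thm:meet} limit any such trade. A fixed rule that gives up speed entirely still gains only a constant factor in the exponent.

\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:meet}}]
A meeting rule can elect a leader and run a long computation, and individuals can no longer copy one another freely. We show that the computation can nevertheless be bypassed. Two applications of Dickson's lemma give a configuration $z$ of constant size that lies in a closed class and has the following property. Two copies of $z$ can merge, in a constant number of steps, into one copy and a remainder. One copy together with any number of remainders again lies in a closed class.

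The unlucky history creates linearly many copies of $z$ and merges them in pairs. The $j$-th round of merges has probability $\exp(-O((j+1)2^{-j}N))$, and the product over all rounds is $e^{-O(N)}$. See Appendix \ref{app:meet}.
\end{proof}

\subsection{Sparse Networks}
On graphs of bounded degree, the counting bound is close to the truth.

\begin{theorem}
\label{thm:tree}
For all integers $d,B\ge2$, the tree rule has $O(K^2d^{14}B)$ states. For every instance and every connected graph with $N$ vertices and maximum degree at most $d$, it satisfies
\[
\varepsilon(p)\le(K-1)\,\rho^{-B^{N-1}}.
\]
\end{theorem}
For large $N$ this gives $\log A\ge(N-1)(\log m-O(\log(Kd)))-O(1)$, whereas every rule has $\log A\le N\log m+O(1)$. Thus each individual other than the root contributes all but $O(\log(Kd))$ of its bits to one common memory. For example, a ring of $O(\log(1/\Delta))$ individuals of constant size resolves a gap $\Delta$ between two arms. The guarantee in \cite{SZL} needs a group of size $\Omega(1/\Delta)$.

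\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:tree}}]
Individuals pick random colors and use them as local names. A wandering token reveals any individual with two neighbors of the same color. A depth-first traversal grows a tree and reveals the remains of earlier trees. Either discovery raises an alarm and starts a new attempt.

A failure of the setup with probability $e^{-O(N)}$ would ruin the bound, so we show that it has probability zero. Almost surely there is a last alarm. The last individual to recover from it becomes the root of a spanning tree, and the counter is cleared after the last individual joins. The setup never looks at a reward, so conditioning on it does not bias the final test. See Appendix \ref{app:tree}.
\end{proof}

The number of states has to grow polynomially with the degree.

\begin{theorem}
\label{thm:chain}
For every $m$ there are connected graphs $G_N$, with $N$ vertices and maximum degree less than $8m^3$, on which every fixed rule with $m$ states has $A\le3mN\log N$ for all sufficiently large $N$.
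\end{theorem}

\begin{proof}[{\bf Proof Sketch of Theorem \ref{thm:chain}}]
The graph is a chain of cliques, each large enough to hold many copies of every state. Starting at the far end, each clique moves into the set $R$ by reading the clique before it. Only a bounded part of the chain is left to compute. See Appendix \ref{app:chain}.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Let $m(d)$ be the least number of states of a rule that has $A\ge N^2$ on every sufficiently large connected graph of maximum degree at most $d$. Then $(d/8)^{1/3}<m(d)=O(K^2d^{14})$, so $\log m(d)=\Theta(\log d)$ for fixed $K$. The same holds with $2^{N/2}$ in place of $N^2$.
\end{corollary}

\section{Concluding Remarks}
\label{sec:conclusion}
With enough constant memory per individual, a large ring learns far more reliably than a fully connected group of the same size. The closest earlier work is as follows.
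\begin{itemize}
\item \emph{Bandits in social groups.} Su, Zubeldia and Lynch \cite{SZL,SZLg}, Celis, Krafft and Vishnoi \cite{CKV}, and Lazarsfeld and Alistarh \cite{LA} analyze particular imitation dynamics. To our knowledge, neither a limit for arbitrary rules beyond counting nor an error smaller than exponential in $N$ was known for this problem. Our analysis of the slot rule applies the biased random walk of \cite{SZL,SZLg} to slots in place of individuals.

\item \emph{Computation on sparse graphs.} Angluin et al.\ \cite{AACFJP} showed that population protocols on bounded-degree graphs can organize a linear amount of memory. The plan of coloring the graph and then building a tree is theirs. It uses two-way interactions, and the two-hop colorings of \cite{AAFJ,RSV} use $2^{O(d^2)}$ states. Chen and Chen \cite{CC} elect a leader with $\mathrm{poly}(d)$ states by two-way interactions on regular graphs. Blondin et al.\ \cite{BCC} simulate linear space by one-way observation when a successor relation is given. Theorem \ref{thm:tree} needs only one-way observation and $\mathrm{poly}(d)$ states, on an arbitrary unknown graph. The state bound is what allows Corollary \ref{cor:threshold} to be tight in order.

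\item \emph{Computation on complete graphs.} One-way observation was introduced in \cite{AAER}, which also shows that finite-state protocols compute only semilinear predicates without error. For uniform protocols, expressive power jumps at about $\log\log N$ bits \cite{CMNPS,CFG}. These results concern error-free computation and do not bound error probabilities. Our Lemmas \ref{lem:pad} and \ref{lem:prune} adapt the pruning argument of Esparza, Raskin and Weil-Kennedy \cite{ERW}. The committee rule combines the counting protocol of \cite{AAER} with a head-and-cells simulation like that of \cite{ERW}. Theorem \ref{thm:meet} uses the semilinearity result of \cite{EGLM}, and its first use of Dickson's lemma follows a pumping argument in \cite{CEL}. The merging of copies and the probability estimates are, as far as we know, new.
\end{itemize}

Several questions remain. We do not know whether the factor $\log m$ in Corollary \ref{cor:complete} is necessary, or where between $1/3$ and $14$ the exponent of $m(d)$ lies. We also prove no bounds on convergence time. Very accurate rules must be slow: if under $p$ the group commits to arm $1$ within $n$ pulls with probability $1/2$, then $\varepsilon(p')\ge\eta^n/2$. It would be interesting to build the tree in polynomial time with $\mathrm{poly}(d)$ states.

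\appendix

\section{Proof of Proposition \ref{prop:count}}
\label{app:count}
We use the forest formula for absorption probabilities \cite[Chapter 6, Lemma 3.3]{FW}, in the spirit of \cite{LR}. In a finite Markov chain, a \emph{forest} draws one arrow out of each transient state without creating a cycle. Its weight is the product of the corresponding transition probabilities. Starting from a transient state $x$, the probability that $y$ is the first recurrent state visited equals the weight of the forests that lead from $x$ to $y$, divided by the weight of all forests.

Let $F$ be the event that arm $2$ is pulled infinitely often and the other arms finitely often. It contains $E_2$ and is disjoint from $E_1$. Almost surely it is determined by the closed class that the chain enters, in the same way under $p$ and $p'$. Changing the instance changes each transition probability by a factor in $[\eta,1/\eta]$, and a forest has at most $n$ arrows. Hence
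\[
\varepsilon(p)\ge\PP_p(F)\ge\eta^{2n}\,\PP_{p'}(F)\ge\eta^{2n}(1-\varepsilon(p')).
\]
If the initial configuration is recurrent, then $\PP_p(F)=\PP_{p'}(F)$ and the same inequalities hold. So one of the two errors is at least $\eta^{2n}/2$. The proof applies to meeting rules without change. \qed

\section{Limits of Learning by Observation}
\label{app:limits}
Replace $Q$ by its smallest subset that contains $q_0$ and is closed under moves that read states of the subset. The other states never occur. In this appendix, $m$ can be any upper bound on $|Q|$.

A \emph{route} from $q$ to $q'$ is a sequence of moves from $q$ to $q'$ that repeats no state, where each move may read any state of $Q$. A route has fewer than $m$ moves. The states can be listed as $q_0,q_1,\dots$ so that $q_i$ has a route from $q_0$ that reads only earlier states. Hence a clique of at least $|Q|$ individuals in state $q_0$ can \emph{seed} all states: for $i=1,2,\dots$, a new individual follows the route to $q_i$ and stays there.

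\subsection{Padding and Pruning}
\begin{lemma}[Padding]
\label{lem:pad}
Let $W$ be a clique such that every vertex outside $W$ is adjacent to all of $W$ or to none of it. Let $y$ be a safe configuration, and let $R$ be the set of states that $y$ gives to more than $m$ members of $W$. Enlarge $W$ by any number of individuals with states in $R$, keeping these adjacency properties. Then the resulting configuration is safe. It remains safe if vertices or edges are deleted.
\end{lemma}
\begin{proof}
Deletions only remove runs. So it suffices to take a run in the enlarged graph whose last step is a pull of some arm by an individual $v$, and to produce a run from $y$ that pulls the same arm.

Call a member of the enlarged clique \emph{common} if it starts in $R$. For each state $s$ ever held by a common individual, let $u_s$ be a common individual that holds it earliest. Appoint a member of the original $W$, with the same initial state as $u_s$, to copy the steps of $u_s$ until it reaches $s$ and then to rest. If $v$ is common, appoint one more member to copy $v$ throughout. There are at most $m+1$ appointments, so they can go to distinct individuals. Individuals that are not common repeat their own steps.

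A step that reads the mover itself, or an individual that is not common, can be copied as it stands. Suppose that a step reads another common individual, in state $s$. Then the copy of $u_s$ is already resting in $s$, and can be read in its place. So all the steps can be copied, including the last.
\end{proof}

\begin{lemma}[Pruning]
\label{lem:prune}
On the complete graph, let $x$ have more than $m^2$ individuals in every state, and let a run lead from $x$ to $y$. Let $R$ be the set of states held by more than $m$ individuals in $y$. Then:
\begin{enumerate}
\item[(a)] Every state has a route to $R$.
\item[(b)] There is a configuration $z$, with $1\le z(q)\le m^2+1$ for every $q$, from which a run of at most $(m+1)^{2m}$ steps leads to a configuration that agrees with $y$ outside $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the individuals that end outside $R$ \emph{special}, and the others \emph{ordinary}. At most $m^2$ are special. So every state is initially held by an ordinary individual, which proves (a).

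Let $z$ consist of the special individuals in their initial states, together with one \emph{witness} in each state. Say that $s\notin R$ \emph{closes} at the last step at which an ordinary individual leaves it. No ordinary individual holds $s$ after that step. States in $R$ never close. We replay the run from $z$, maintaining that the witnesses occupy exactly the states that have not closed.

Each special individual repeats its own steps. Where it read an ordinary individual, it now reads a witness in the same state. Steps of ordinary individuals are skipped, unless they close a state.

Suppose that a move from $s$ to $s'$ closes $s$. Then $s'$ has not closed, and we let every witness in $s$ make this move. If the original mover read itself, each witness reads itself. If it read a special individual, each witness reads that individual. If it read another ordinary individual, then the state of that individual differs from $s$ and has not closed, so a witness can be read in its place.

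At the end, all witnesses are in $R$ and the special individuals are as in $y$. There are at most $m^2+m$ individuals, hence at most $(m^2+m+1)^m\le(m+1)^{2m}$ configurations. Removing cycles from the run proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}
The bound increases with $m$, so we may take $m=|Q|$. Let $H=\lfloor N/m\rfloor$. Then $H\ge m^2+1$ and $H\ge N/(2m)$.

Suppose that, apart from one \emph{traveler}, every state is held by at least $j\ge1$ individuals. The next move on the traveler's route can then be made by at least $j$ individuals, each of which has at least $j$ neighbors in the state to be read. All these choices give the same multiset. So the next steps change the multiset as the traveler's route prescribes with probability at least
\begin{equation}
\label{eq:trip}
(\beta j^2/N^2)^m.
\end{equation}
We call this a \emph{trip at level $j$}. Any single prescribed step has probability at least $\beta/N^2$.

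\emph{Spreading.} Seed all states, in at most $m^2$ steps. Then, for $j=1,\dots,H-1$, send one traveler from $q_0$ to each other state. These are trips at level $j$. We arrive at the configuration $x$ with $H$ individuals in each state and a surplus of $N-mH<m$ in $q_0$. If $x$ is decided, we stop. Otherwise a run leads from $x$ to a safe configuration $y$. Take $R$ and $z$ from Lemma \ref{lem:prune}.

\emph{Retiring.} To retire an individual is to send it along a route to $R$ and exclude it from later counts. First retire the surplus, by trips at level $H$. Then, for $j=H-1,\dots,1$, retire one individual from each state $q$ with $z(q)\le j$. After round $j$, state $q$ has $\max\{j,z(q)\}$ unretired individuals. So these are trips at level $j$, and at the end the unretired individuals form $z$.

\emph{Finishing.} Carry out the run of Lemma \ref{lem:prune}(b). The result agrees with $y$ outside $R$, so it is safe by Lemma \ref{lem:pad}.

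In either case we have reached a decided configuration. We used at most $2m$ trips at each level $j\le H$. Since $H!\ge(H/e)^H$, their probabilities \eqref{eq:trip} multiply to at least
\[
\prod_{j=1}^H\left(\frac{\beta j^2}{N^2}\right)^{2m^2}
\ge\left(\frac{\beta H^2}{e^2N^2}\right)^{2m^2H}
\ge\left(\frac{\beta}{30m^2}\right)^{2mN}.
\]
There are at most $m^2+(m+1)^{2m}\le2(m+1)^{2m}$ other steps. Lemma \ref{lem:decided} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:chain}}
\label{app:chain}
Let $n=2m^3$. For $N\ge n$, write $N=\ell n+a$ with $0\le a<n$. The graph $G_N$ consists of cliques $V_1,\dots,V_\ell$, with all edges between consecutive cliques. The clique $V_1$ has $n+a$ vertices and the others have $n$. Every degree is less than $4n=8m^3$. There are finitely many residues $a$, so we may fix one.

Let $x_N$ be the configuration in which each clique has $m^2+1$ individuals in every state other than $q_0$, and the rest in $q_0$. Then $q_0$ also occurs more than $m^2$ times in each clique. We can reach $x_N$ in at most $mN$ steps, by seeding each clique and then following routes.

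If every $x_N$ is decided, we stop there. Otherwise, fix $N_0=\ell_0n+a$ and a run of some length $L_0$ on $G_{N_0}$ from $x_{N_0}$ to a safe configuration $y$. Let $R$ be the set of states that $y$ gives to more than $m$ members of $V_{\ell_0}$. At most $m^2$ members of $V_{\ell_0}$ end outside $R$, so every state has a route to $R$.

Now let $N>N_0$ and start from $x_N$. For $i=\ell,\ell-1,\dots,\ell_0+1$, send every member of $V_i$ to $R$. This is possible because $V_{i-1}$ still contains every state, and it takes at most $mN$ steps in total. Then carry out the fixed run on $V_1\cup\dots\cup V_{\ell_0}$. The graph $G_N$ is a subgraph of the graph obtained from $G_{N_0}$ by adding all later vertices to $V_{\ell_0}$. So the result is safe by Lemma \ref{lem:pad}.

In both cases we reach a decided configuration in $2mN+O(1)$ steps. Each step has probability at least $\beta/(8m^3N)$. Lemma \ref{lem:decided} gives $A\le(2+o(1))mN\log N$. \qed

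\section{Proof of Theorem \ref{thm:meet}}
\label{app:meet}
Configurations are vectors in $\NN^Q$. We write $|x|$ for the number of individuals in $x$, and $nq_0$ for $n$ individuals in the initial state. We write $x\to y$ if some run leads from $x$ to $y$. Note that $x\to y$ implies $x+u\to y+u$. Call $x$ \emph{producible} if $|x|q_0\to x$. Sums of producible configurations are producible.

Call $x$ \emph{bottom} if $x\to y$ implies $y\to x$. Every configuration leads to a bottom one. A bottom configuration is decided, because if it leads to a safe configuration then it is safe itself. The proof of Lemma \ref{lem:decided} applies to meeting rules without change.

\begin{fact}[\cite{EGLM}]
\label{fact:semilinear}
The set of bottom configurations is semilinear. That is, it is a finite union of sets $b_i+P_i$, where $b_i\in\NN^Q$ and $P_i$ is a finitely generated submonoid of $\NN^Q$.
\end{fact}
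We recall the reason, which does not depend on $h$. Mutual reachability is an equivalence relation on $\NN^Q$ that is preserved by addition. Every such relation is semilinear \cite{ES}. A configuration is bottom exactly when its equivalence class is closed under single steps. This condition is definable in Presburger arithmetic, and definable sets are semilinear \cite{GS}.

For each bottom $x$, fix an index $i$ and coefficients that express $x-b_i$ in the generators of $P_i$. Put $P(x)=P_i$. Every element of $x+P(x)$ is bottom. Write $x\preceq y$ if $x$ and $y$ have the same index and each coefficient of $x$ is at most that of $y$. In that case $y-x\in P(x)=P(y)$. By Dickson's lemma, every infinite sequence of bottom configurations has an infinite subsequence that increases under $\preceq$.

\begin{lemma}[Merging]
\label{lem:merge}
Let $\mathcal N$ be an infinite set of positive integers. There are a nonzero producible bottom configuration $z$ and an integer $k\ge0$ such that:
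\begin{enumerate}
\item[(a)] $2z+kq_0$ leads to an element of $z+P(z)$;
\item[(b)] for infinitely many $N\in\mathcal N$, $z+(N-|z|)q_0$ leads to an element of $z+P(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct producible bottom configurations $z_1,z_2,\dots$ in turn. Given $z_1,\dots,z_{j-1}$, let $s$ be their sum. Choose $N_1<N_2<\cdots$ in $\mathcal N$ with gaps at least $|s|$. Choose bottom configurations $x_1,x_2,\dots$ such that
\[
N_1q_0\to x_1,\qquad x_n+s+(N_{n+1}-N_n-|s|)q_0\to x_{n+1}.
\]
They are producible, and $|x_n|=N_n$. Take an infinite increasing subsequence, and let $z_j$ be its first term. Further copies of $s$ can be produced from individuals in state $q_0$. So every later term $x_n$ of the subsequence satisfies
\[
z_j+s+(N_n-|z_j|-|s|)q_0\to x_n\in z_j+P(z_j).
\]
Since $s$ is producible, $z_j$ satisfies (b). For $i<j$, the configuration $s-z_i$ is producible too. So for some $k\ge0$,
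\begin{equation}
\label{eq:absorb}
z_j+z_i+kq_0\ \text{ leads to an element of }\ z_j+P(z_j).
\end{equation}
Now apply Dickson's lemma to the sequence $z_1,z_2,\dots$ itself, to get $i<j$ with $z_i\preceq z_j$. Adding $z_j-z_i\in P(z_j)$ to both sides of \eqref{eq:absorb} gives (a) for $z=z_j$.
\end{proof}

Next we bound the cost of carrying out one run of length $\ell$ in $w$ disjoint subgroups. We perform its first step in all the subgroups, then its second step in all of them, and so on. Suppose that $j$ subgroups have yet to perform the current step. Each of its $h$ roles can be filled from any of them. So at least $j^h$ ordered tuples have the required states, and the required change of the multiset has probability at least $\beta(j/N)^h$. Multiplying, the whole execution has probability at least $e^{-\ell g(w)}$, where
\[
g(w)=w\left(\log\frac1\beta+h\log\frac{eN}{w}\right).
\]
The function $g$ increases on $(0,N]$.

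Write $A(N)$ for the accuracy with $N$ individuals. It is finite by Proposition \ref{prop:count}. If the theorem fails, then $A(N)/N\to\infty$ along some infinite set $\mathcal N$. Take $z$ and $k$ from Lemma \ref{lem:merge}. Infinitely many of the sizes in part (b) are congruent modulo $|z|+k$. Let $N_0$ be the smallest of these. Each of the others can be written as
\[
N=N_0+t(|z|+k)=(t+1)|z|+tk+(N_0-|z|).
\]
For such an $N$, consider the following history.
\begin{enumerate}
\item Produce $t+1$ copies of $z$. This has probability $e^{-O(g(N))}=e^{-O(N)}$.
\item In rounds $j=0,1,\dots$, pair up as many copies as possible and merge each pair by Lemma \ref{lem:merge}(a). Stop when one copy is left. There are $t$ merges in total, and they use $tk$ individuals in state $q_0$. If $n_j$ copies enter round $j$, then $n_{j+1}-1\le(n_j-1)/2$. So round $j$ has at most $n_j-1\le2^{-j}N$ merges. Since $\sum_jg(2^{-j}N)=O(N)$, this phase has probability $e^{-O(N)}$.
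\item Let the last copy absorb the remaining $N_0-|z|$ individuals by Lemma \ref{lem:merge}(b). This is a fixed run, and has probability $N^{-O(1)}$.
\end{enumerate}
The history ends in $z+P(z)$, so its last configuration is decided. By Lemma \ref{lem:decided}, $A(N)=O(N)$ for infinitely many $N\in\mathcal N$. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:rules}}
\label{app:rules}
\subsection{The Slot Rule}
The rule uses at most $K(K-1)r$ states during \KO, and $K+\binom K2(r-1)$ states afterwards. It tosses at most three fair coins per tick.

Almost surely every individual finishes \KO. From any later configuration, each individual can reduce its slots to a single arm by acting as its own source. One arm can then spread along a spanning tree. So almost surely all slots eventually hold the same arm, and from then on that arm is pulled at every tick.

Let arm $1$ be the best. Draw in advance the coins and rewards of all the private tests, and condition on them. Let $S$ be the number of slots that hold arm $1$, where an unfinished individual is counted with the slots that it will receive. Initially $S=S_0$, which is $r$ times the number of tests won by arm $1$.

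Let $\nu(v,w)$ be the rate at which $v$ chooses the source $w$. The graph is regular, so $\nu$ is symmetric. Let $\pi_v$ be the uniform distribution on the distinct arms of $v$. The condition under which two individuals interact is symmetric too. Take an ordered pair $(v,w)$ that meets it, possibly with $v=w$, and an arm $i\ne1$. Then:
\begin{itemize}
\item $v$, with source $w$, replaces $i$ by $1$ at rate $\nu(v,w)\pi_v(i)\pi_w(1)\,p_1$;
\item $w$, with source $v$, replaces $1$ by $i$ at rate $\nu(w,v)\pi_w(1)\pi_v(i)\,p_i$.
\end{itemize}
Every change of $S$ appears exactly once in this list. So in every configuration, the rate $U$ of upward steps and the rate $D$ of downward steps satisfy $U\ge\rho D$. The drift of $\rho^{-S}$ is $\rho^{-S}(\rho-1)(D-U/\rho)\le0$. Hence $S$ reaches $0$ with probability at most $\rho^{-S_0}$. The private tests are independent, so \eqref{eq:ko} gives
\[
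\varepsilon(p)\le\mathbb E\left[\rho^{-S_0}\right]\le\left(\rho^{-r}+(K-1)\rho^{-r}\right)^N.
\]
This proves part (a). \qed

\subsection{The Committee Rule}
\label{app:committee}
Each individual has a \emph{rank} in $\{0,\dots,M+1\}$. Individuals of rank $0$ are \emph{chairs}, and those of ranks $1,\dots,M$ are \emph{clerks}. Chairs and clerks display a coin, which they toss again at the end of each tick. A clerk has a register with values in $\{0,1,*\}$. A clerk is \emph{flagged} if its register is $*$, and a chair is flagged if it is in the state $\f{reset}$. Everyone starts as a flagged chair.

Suppose that $v$ reads $w$, and that they have the same rank $j\le M$ and different coins. Then $v\ne w$. If $w$ is flagged, $v$ is \emph{promoted} to rank $j+1$, where it is flagged if $j<M$. If $w$ is not flagged, $v$ becomes flagged. In all other cases, $v$ acts as follows.
\begin{itemize}
\item A clerk of rank $j$ that reads a chair displaying $\f{clear}(j)$ sets its register to $0$. If it reads a chair displaying $\f{write}(j,b)$ and is not flagged, it sets its register to $b$.
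\item A chair in $\f{reset}$ begins a \emph{pass}. For $j=1,\dots,M$, it displays $\f{clear}(j)$ until it reads a clerk of rank $j$ with register $0$. After the pass, it runs \KO$(2^M)$ with the counter \eqref{eq:digits} in base $2$. To update digit $j$, it waits until it reads a clerk of rank $j$, computes the new bit $b$ and the carry, and displays $\f{write}(j,b)$ until it reads a clerk of rank $j$ with register $b$. At any time after the pass, even after the test has ended, reading a flagged clerk sends the chair back to $\f{reset}$.
\item A chair that has finished with winner $k$ pulls arm $k$. An individual of positive rank pulls arm $k$ whenever it reads such a chair.
\end{itemize}
Chairs need $O(K^2M)$ states and the others need $O(M)$. At most two fair coins are tossed per tick.

Ranks never decrease, and an occupied rank never becomes empty. If a rank $j\le M$ has two occupants, a promotion is reachable: their coins come to differ, one reads the other, and, if necessary, the other then reads the first. Since $N>M$, almost surely there is a last promotion, after which each rank $0,\dots,M$ has exactly one occupant.

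The last promotion out of rank $0$ leaves a single chair, which is flagged. This chair therefore makes a pass while it is alone. After the last promotion of all, no clerk becomes flagged, every pass ends, and a newly begun pass removes all flags. So the sole chair makes a last pass.

Let $t_j$ be the time in this pass at which the chair reads a clerk of rank $j$ with register $0$. Suppose that rank $j$ has two occupants at some time $t\ge t_j$. The last promotion out of rank $j$ then happens after $t_j$, and it leaves a flagged clerk. That flag is never cleared. Almost surely the chair reads it after the pass and resets, which is a contradiction. So from time $t_j$ on, rank $j$ has one occupant, and its register stays $0$ until the pass ends.

Thus the chain almost surely reaches a configuration in which ranks $0,\dots,M$ have one occupant each, all registers are $0$, and the chair has just ended a pass. The first such time is a stopping time. After it no flag appears, and the chair runs \KO$(2^M)$ correctly. Part (b) follows from \eqref{eq:ko}. \qed

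\section{Proof of Theorem \ref{thm:tree}}
\label{app:tree}
\subsection{The Tree Rule}
Let $\mathcal C$ be a set of $d^2$ colors. A coloring is \emph{proper} if no individual has two neighbors of the same color. Each vertex shares a neighbor with at most $d(d-1)$ others, so a proper coloring exists.

An individual is either \emph{alarmed}, which is the initial state, or has the following three components.
\begin{itemize}
\item A color $\f{col}\in\mathcal C$.
\item A token status, which is $\f{idle}$, $\f{hold}$, $\f{offer}(a)$ or $\f{take}(a)$ with $a\in\mathcal C$. Neighbors $u$ and $v$ are \emph{paired} if $u$ has status $\f{offer}(\f{col}(v))$ and $v$ has status $\f{take}(\f{col}(u))$, or the other way round.
\item A tree record. The individual is either \emph{blank} or a \emph{member}. A member has the fields
\[
\f{par},\f{first},\f{next},\f{old}\in\mathcal C\cup\{\bot\},\qquad
\f{ptr}\in\mathcal C\cup\{\bot,\f{open}\},\qquad \f{phase}\in\mathbb Z_3,
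\]
a digit in $\{0,\dots,B-1\}$, and one of the $O(K^2)$ messages defined below.
\end{itemize}
This makes $O(K^2d^{14}B)$ states. When $v$ reads $w$, it first checks the \textbf{alarm rules}.
\begin{enumerate}
\item[(A1)] If $v$ is alarmed, it draws a uniform color. If $w$ is alarmed too, $v$ becomes idle and blank. Otherwise $v$ takes the status $\f{hold}$ and becomes a member with $\f{par}=\f{first}=\f{next}=\f{old}=\f{ptr}=\bot$, phase $0$, digit $0$ and message $\f{restart}$.
\item[(A2)] If $v$ is not alarmed, it becomes alarmed when $w$ is alarmed, and also in these cases:
\begin{enumerate}
\item[(a)] neither is idle, and they are not paired;
\item[(b)] both are members, $\f{ptr}(v)=\f{open}$, and $\f{phase}(w)=\f{phase}(v)+1$;
\item[(c)] both are members, $\f{ptr}(v)=\f{col}(w)$, and $\f{par}(w)\ne\f{col}(v)$.
\end{enumerate}
\end{enumerate}
If neither applies, $v$ executes the token rule and the tree rule that match, if there are any.

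\medskip\noindent The \textbf{token rules} form a standard four-phase handshake.
\begin{enumerate}
\item[(S1)] If $v$ has $\f{hold}$ and $w$ is idle, $v$ takes $\f{offer}(\f{col}(w))$.
\item[(S2)] If $v$ is idle and $w$ has $\f{offer}(\f{col}(v))$, $v$ takes $\f{take}(\f{col}(w))$.
\item[(S3)] If $v$ is offering and is paired with $w$, $v$ becomes idle.
\item[(S4)] If $v$ has $\f{take}(\f{col}(w))$ and $w$ is idle, $v$ takes $\f{hold}$.
\end{enumerate}
In the \textbf{tree rules}, a condition on a tree field implies that its owner is a member.
\begin{description}
\item[Open.] Suppose $\f{ptr}(v)=\f{open}$. If $w$ is blank, set $\f{old}(v)\gets\f{first}(v)$ and then $\f{first}(v)\gets\f{col}(w)$. Whether or not $w$ is blank, set $\f{ptr}(v)\gets\f{first}(v)$.
\item[Join.] Suppose $v$ is blank and $\f{ptr}(w)=\f{col}(v)$. Then $v$ becomes a member with $\f{par}=\f{col}(w)$, $\f{next}=\f{old}(w)$, $\f{first}=\f{old}=\bot$, $\f{ptr}=\f{open}$, the phase of $w$, digit $0$ and message $\f{restart}$.
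\item[Down.] Suppose $\f{ptr}(v)=\bot$, $\f{par}(v)=\f{col}(w)$, $\f{ptr}(w)=\f{col}(v)$ and $\f{phase}(w)=\f{phase}(v)+1$. Then $v$ copies the phase and the message of $w$, sets $\f{ptr}(v)\gets\f{open}$, and \emph{processes} the message.
\item[Up.] Suppose $\f{ptr}(v)=\f{col}(w)$, $\f{ptr}(w)=\bot$ and $\f{phase}(w)=\f{phase}(v)$. Then $v$ copies the message of $w$ and sets $\f{ptr}(v)\gets\f{next}(w)$.
\item[New round.] Suppose $\f{par}(v)=\f{ptr}(v)=\bot$. Then $v$ adds $1$ to its phase, sets $\f{ptr}(v)\gets\f{open}$, and \emph{renews} its message.
\end{description}
The \textbf{messages} are $\f{restart}$, $\f{clear}(i,j)$, $\f{add}(i,j,\sigma,\kappa)$ and $\f{done}(k)$. Here $i,j,k$ are arms, $\sigma\in\{-1,0\}$ and $\kappa\in\{-1,0,1\}$.

Processing $\f{clear}$ sets the digit to $0$. Processing $\f{add}$ adds $\kappa$ to the digit modulo $B$ and replaces $\kappa$ by the resulting carry. Processing has no other effect.

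Renewing turns $\f{restart}$ into $\f{clear}(1,2)$, turns $\f{clear}(i,j)$ into $\f{add}(i,j,0,0)$, and leaves $\f{done}(k)$ unchanged. To renew $\f{add}(i,j,\sigma,\kappa)$, let $\sigma'=\sigma+\kappa$.
\begin{itemize}
\item If $\sigma'\in\{-1,0\}$, make one duel step between $i$ and $j$, with increment $\kappa'$. The new message is $\f{add}(i,j,\sigma',\kappa')$.
\item Otherwise let $k=i$ if $\sigma'=1$, and $k=j$ if $\sigma'=-2$. The new message is $\f{clear}(k,j+1)$ if $j<K$, and $\f{done}(k)$ if $j=K$.
\end{itemize}
A member with message $\f{done}(k)$ pulls arm $k$ at every tick. Apart from these pulls and the duel steps, nobody pulls.

\subsection{Analysis of One Epoch}
An \emph{epoch} is a maximal time interval in which nobody is alarmed. Colors are constant during an epoch. An epoch begins when the only alarmed individual, which we call $v_0$, executes (A1). The neighbor that it reads is not alarmed, so $v_0$ takes the status $\f{hold}$ and becomes a member with $\f{par}=\bot$. We assume nothing about the states of the others at that moment.

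\begin{lemma}
\label{lem:color}
If the coloring of an epoch is not proper, then an alarm is reachable from every configuration of that epoch.
\end{lemma}
\begin{proof}
Call an individual \emph{live} if it has $\f{hold}$, or if it has $\f{offer}(a)$ or $\f{take}(a)$ and some neighbor of color $a$. Initially $v_0$ is live. Rules (S1), (S2) and (S4) make the mover live, and (S3) leaves its partner live. So there is a live individual throughout the epoch.

Suppose that no alarm is reachable from some configuration of the epoch. By (A2a), in every configuration reachable from it, any two neighbors that are not idle are paired.

We first produce an individual with $\f{hold}$. If a live $u$ has $\f{offer}(a)$, let $v$ be a neighbor of color $a$. Either $v$ is already paired with $u$, or it is idle and becomes paired by (S2). In both cases $v$ is live and has a $\f{take}$ status. If a live $v$ has $\f{take}(a)$, let $u$ be a neighbor of color $a$. Either $u$ is idle, or it is paired with $v$ and becomes idle by (S3). Then $v$ obtains $\f{hold}$ by (S4).

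A holder has only idle neighbors, so (S1)--(S4) can pass $\f{hold}$ to any one of them. In this way, move it to a vertex $u$ that has two neighbors $v,v'$ of the same color. Let $u$ offer to that color, and let both $v$ and $v'$ execute (S2). Let $u$ execute (S3), let $v$ execute (S4) and then (S1) while reading $u$, and let $u$ execute (S2). The neighbors $u$ and $v'$ now both have a $\f{take}$ status. They are not paired, which is a contradiction.
\end{proof}

Now consider an epoch with a proper coloring. Let $T$ consist of $v_0$ and of everyone who has executed Join in this epoch by reading an individual of $T$. A \emph{theft} occurs when a blank neighbor $v$ of some $u\in T$ with $\f{ptr}(u)=\f{col}(v)$ executes Join by reading an individual outside $T$.

\begin{lemma}
\label{lem:traverse}
Until a theft occurs, $T$ is a tree rooted at $v_0$, which the tree rules traverse depth first in successive rounds. After a theft, an alarm is reachable from every later configuration of the epoch.
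\end{lemma}
\begin{proof}
Before a theft, the following invariant holds. The field $\f{par}$ of each vertex of $T\setminus\{v_0\}$ is the color of its parent. The field $\f{first}$ of a vertex, followed by the $\f{next}$ fields of its children, lists the colors of those children and ends in $\bot$. The vertices of $T$ visited in the current round have the phase $\varphi$ of $v_0$, and the others have phase $\varphi-1$. The vertices of $T$ with $\f{ptr}\ne\bot$ form a path of visited vertices from $v_0$, in which each points to the next. At each vertex of the path, the subtrees listed before the one pointed to have been fully visited, and those listed after it have not been visited at all. Finally, with $u$ the last vertex of the path, exactly one of these cases holds:
\begin{center}
\begin{tabular}{cll}
Case & Situation & Enabled rule\\ \hline
1 & The path is empty, and all of $T$ has been visited & New round at $v_0$\\
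2 & $\f{ptr}(u)=\f{open}$ & Open at $u$\\
3 & $\f{ptr}(u)$ names an unvisited child $v$ & Down at $v$\\
4 & $\f{ptr}(u)$ names a child whose subtree is fully visited & Up at $u$\\
5 & $\f{ptr}(u)=\f{first}(u)$ names a blank neighbor $v$ & Join at $v$
\end{tabular}
\end{center}
In cases 2 and 5, no child of $u$ has been visited. In case 5, the list of the children of $u$ starts at $\f{old}(u)$.

The epoch begins in case 1 with $T=\{v_0\}$. The coloring is proper, so a color in the field $\f{par}$ or $\f{ptr}$ of a vertex of $T$ names exactly one of its neighbors. Hence, whatever the states outside $T$, the rule in the table is the only tree rule that can change a record in $T$ or enlarge $T$. Executing it preserves the invariant. New round, Down and Join lead to case 2. Open leads to case 5 if it reads a blank neighbor. Otherwise Open, like Up, either points to the next unvisited child, which gives case 3, or sets $\f{ptr}(u)=\bot$. The latter gives case 4 at the parent of $u$, or case 1 if $u=v_0$.

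In a theft, $v$ reads a neighbor other than $u$, so $\f{par}(v)\ne\f{col}(u)$ by properness. The field $\f{ptr}(u)$ can change only through Up, when $u$ reads $v$. But that reading triggers (A2c) first. So the alarm stays enabled.
\end{proof}

\subsection{The Last Epoch}
\begin{lemma}
\label{lem:last}
Almost surely some epoch never ends. In that epoch the coloring is proper, there is no theft, there are infinitely many rounds, and $T$ eventually contains every individual.
\end{lemma}
\begin{proof}
Call the first configuration of an epoch \emph{clean} if the coloring is proper and everyone except $v_0$ is idle and blank. We claim that no alarm is reachable from a clean configuration.

By properness, the token rules preserve the property that the individuals that are not idle are either one individual or two paired ones. This excludes (A2a). Every member belongs to $T$, so there is no theft and the invariant of Lemma \ref{lem:traverse} holds. An open vertex has phase $\varphi$, and all members have phase $\varphi$ or $\varphi-1$. This excludes (A2b). A member named by $\f{ptr}(v)$ is a child of $v$, which excludes (A2c). The claim follows.

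A clean configuration is reachable from every configuration that contains an alarm. First let the alarm spread to everyone. Fix a proper coloring and a rooted spanning tree of the graph. Let the individuals execute (A1) from the leaves upward, each drawing its prescribed color and reading its parent, which is still alarmed. The root goes last and reads any neighbor.

Hence no closed class contains an alarm, and almost surely some epoch never ends. Once the chain is in its closed class, no alarm is reachable. By Lemmas \ref{lem:color} and \ref{lem:traverse}, the coloring of this epoch is proper and no theft occurs in it. The enabled tree rule stays enabled until it is executed, so there are infinitely many rounds. No Join is reachable in the closed class either, since a member cannot become blank again without an alarm.

Suppose that $T$ is not the whole graph when the chain is in its closed class. Take an edge $uw$ with $u\in T$ and $w\notin T$. Finish the current round and carry out three more, letting only the individuals named in the table tick. Let $u$ read $w$ whenever $\f{ptr}(u)=\f{open}$. If $w$ is blank, this enables a Join. If $w$ is a member, its phase stays fixed while that of $u$ takes all three values, so (A2b) is triggered. Both outcomes are impossible.
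\end{proof}

The alarms, colors, token statuses and tree records, apart from digits and messages, are determined by the clocks, the choices of neighbors and the color draws. Condition on all of these. The coins and rewards of the duel steps keep their original independent distributions.

Consider the last Join of the last epoch. It creates the message $\f{restart}$. For the rest of that round, Down and Up pass this message along the traversal unchanged, until it reaches $v_0$. Every later round visits the $N-1$ other individuals once each, in the same order. The first of these rounds carries $\f{clear}(1,2)$ and sets every digit to $0$. From then on, the rounds carry out \KO$(B^{N-1})$ with the counter \eqref{eq:digits}, whose digits are ordered by the traversal.

The test ends almost surely, with some winner $k$. The next round gives every individual the message $\f{done}(k)$, which it keeps forever. So $E_k$ occurs. By \eqref{eq:ko}, the probability that $k$ is not the best arm is at most $(K-1)\rho^{-B^{N-1}}$. \qed

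\end{document}
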